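# A Short Proof of the Regret Bounds for Fast Online Node Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret analysis of online node labeling on a graph with $n$ nodes and $k$ labels. For two parameterized graph kernels, Zhou, Sun and Babanezhad (2023) bound the regret of RELAXATION by $D\sqrt{2n^{1+\gamma}}$ and that of its approximate version FASTONL by $D\sqrt{(1+k^2)n^{1+\gamma}}$, where $D$ bounds the gradients. We prove both bounds with the same constants and fewer hypotheses. One application of Cauchy–Schwarz shows that, for these kernels, *every* learner has regret at most $\sqrt{2n^{1+\gamma}}$. This gives the FASTONL bound in full and the RELAXATION bound for $D\ge1$. A short telescoping sum covers $D<1$. The proof also shows that the class of comparator labelings is empty once $n>2^{1/(1-\gamma)}$. We therefore add a FASTONL bound for the Laplacian kernel, whose class is never empty.

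## 1. Introduction

In online node labeling, a learner knows a graph and guesses the labels of its nodes one at a time, seeing each true label after the guess. For example, the nodes may be members of a social network and the labels their interests. The learner is compared with the best labeling that is smooth with respect to a graph kernel.

The RELAXATION method of Rakhlin & Sridharan (2017) has a regret bound in terms of the trace of a regularized kernel matrix, but it requires a matrix inverse. Zhou et al. (2023) choose kernel parameters for which this trace is $\mathcal O(n^{1+\gamma})$. They then replace the inverse by a local push approximation and obtain FASTONL. Their main theorem is the pair of regret bounds for these two methods.

Their proof passes through PageRank-type presentations of the kernels, a convex surrogate loss, admissible relaxations and a Lagrangian computation. For FASTONL, it adds a push invariant, a spectral analysis of the residual matrix and a perturbation bound for the regret. We ask how much of this the theorem needs.

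**Our contributions.**

- We prove the FASTONL bound in a few lines, for every precision $\epsilon$, using none of the tools above. The same lines prove the RELAXATION bound when $D\ge1$.
- For the remaining case $D<1$, we condense the Rakhlin–Sridharan analysis into two one-round inequalities and their sum.
- We show that the two kernels admit no smooth labeling when $n$ is large. Separately from the main proof, we give FASTONL a regret bound $\mathcal O(\sqrt{kn^{1+\gamma}})$ against a nonempty class on graphs with a constant spectral gap.

Appendix A contains the whole proof of the main theorem and relies on no cited result. Appendix B proves the additional bound. The running-time theorems of Zhou et al. are neither used nor reproved.

## 2. Related Work

**Online relaxation.** Rakhlin et al. (2012) introduced admissible relaxations. Rakhlin & Sridharan (2016; 2017) applied them to node labeling by enclosing the smooth labelings in an ellipsoid. Their 2017 analysis, reproduced in Appendix C of Zhou et al. (2023), is the closest earlier proof. Our Lemma 4.3 shortens that analysis: its potential, its two-case loss estimate and its ellipsoid are theirs. The square-root potential goes back to the minimax strategy on a ball of Abernethy et al. (2008).

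**Approximate kernels.** Local push and its linear invariant are due to Andersen et al. (2006). Zhou et al. (2023) adapted them to other kernels, and Huang et al. (2025) build on the two regret bounds to treat subsampled graphs. To our knowledge, it has not been observed before that these bounds follow, for the most part, from an estimate that is independent of the learner.

## 3. Preliminaries

This section fixes the notation and writes both algorithms as one prediction rule.

### 3.1 Notations and problem formulation

**Notations.** The graph is undirected and loopless, with $n\ge2$ nodes and nonnegative weight matrix $\mathbf W$. Its weighted degree matrix is $\mathbf D$, and its Laplacian is $\mathcal L=\mathbf D-\mathbf W\succeq0$. At isolated nodes, $\mathbf D^{-1/2}$ is taken to be zero. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B^\top)$, with norm $\|\cdot\|_F$.

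**Problem formulation.** There are $k\ge2$ labels, and the nodes are numbered in order of arrival. A *labeling* is a $k\times n$ matrix with columns in $\{\mathbf e_1,\dots,\mathbf e_k\}$, so its squared norm is $n$. Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]$ be the true labeling and $\widehat{\mathbf Y}$ the predicted one. The loss of a matrix $\mathbf F=[\mathbf f_1,\dots,\mathbf f_n]$ is

$$
\ell(\mathbf F)=\sum_{t=1}^n(1-\mathbf f_t^\top\mathbf y_t)=n-\langle\mathbf F,\mathbf Y\rangle .
$$

For a labeling, this is the number of mistakes.

Given $\mathbf K^{-1}\succeq0$ and $\lambda>0$, let $\mathcal F_\lambda$ be the set of labelings with $\operatorname{tr}(\mathbf F\mathbf K^{-1}\mathbf F^\top)\le\lambda$. As in Zhou et al. (2023), the regret is

$$
\operatorname{Reg}=\mathbb E\,\ell(\widehat{\mathbf Y})-\frac{2k-1}{k}\min_{\mathbf F\in\mathcal F_\lambda}\ell(\mathbf F).
$$

A minimum over the empty set is $+\infty$. The regularized kernel and its ellipsoid are

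$$
\mathbf M=\Big(\frac{\mathbf K^{-1}}{2\lambda}+\frac{\mathbf I}{2n}\Big)^{-1},\qquad
\bar{\mathcal F}_\lambda=\{\mathbf F\in\mathbb R^{k\times n}:\operatorname{tr}(\mathbf F\mathbf M^{-1}\mathbf F^\top)\le1\}.
$$

For $\mathbf F\in\mathcal F_\lambda$, each summand of $\mathbf M^{-1}$ contributes at most $1/2$ to this trace. Hence $\mathcal F_\lambda\subseteq\bar{\mathcal F}_\lambda$.

### 3.2 RELAXATION and FASTONL

The rule has two parameters, a symmetric $n\times n$ matrix $\mathbf C$ and a number $\sigma>0$. In round $t$, let $\mathbf G_t=[\nabla_1,\dots,\nabla_{t-1},\mathbf 0,\dots,\mathbf 0]\in\mathbb R^{k\times n}$ hold the past gradients. The score is

$$
\psi_t=-\frac{\mathbf G_t\mathbf C\mathbf e_t}{\Phi_t},\qquad
\Phi_t=\Big(\operatorname{tr}(\mathbf G_t\mathbf C\mathbf G_t^\top)+\sigma^2\sum_{u=t}^nC_{uu}\Big)^{1/2}. \tag{1}
$$

If the radicand is not positive, we set $\psi_t=\mathbf 0$. This never happens when $\mathbf C\succ0$.

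The learner draws its prediction from $\mathbf q_t=\max(\psi_t-\tau\mathbf 1,\mathbf 0)$, where $\tau$ makes the entries sum to one. Let $J$ be the support of $\mathbf q_t$, let $s=|J|$, and let $j$ index a largest entry of $\psi_t$. On seeing $\mathbf y_t=\mathbf e_i$, the learner sets

$$
\nabla_t=\begin{cases}\frac1s\mathbf 1_J-\mathbf e_i,& i\in J,\\[3pt] \frac{s}{s+1}(\mathbf e_j-\mathbf e_i),& i\notin J.\end{cases} \tag{2}
$$

Throughout, $D$ is any number with $\|\nabla_t\|_2\le D$ in every round.

- **RELAXATION** uses $\mathbf C=\mathbf M$ and $\sigma=D$.
- **FASTONL** uses $\mathbf C=2(\mathbf M_\epsilon+\mathbf M_\epsilon^\top)$ and $\sigma=\sqrt k$, where $\mathbf M_\epsilon$ is the local push approximation of $\mathbf M$ at precision $\epsilon$.

In the second case, cancelling a factor $2$ in (1) gives exactly the score in Algorithm 3 of Zhou et al. Where their main text and their Appendix C differ, we follow the appendix. This concerns the inverse in $\bar{\mathcal F}_\lambda$, the meaning of the support $J$, and the closed form of $\Phi_t$.

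## 4. Regret Analysis

Section 4.1 states the main theorem and the two lemmas behind it. Section 4.2 applies the second lemma to the Laplacian kernel.

### 4.1 Regret with parameterized kernels

Let $\gamma\in(0,1)$ and $\lambda=n^\gamma$. With the parameter values chosen by Zhou et al., the two kernels are

$$
\mathbf K^{-1}=\mathbf I-\frac\lambda n\,\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}
\quad\text{and}\quad
\mathbf K^{-1}=\Big(1-\frac\lambda n\Big)\mathbf I+\mathbf S^{-1/2}\mathcal L\,\mathbf S^{-1/2}, \tag{3}
$$

where $\mathbf S$ is any positive diagonal matrix.

**Theorem 4.1** (Zhou et al., 2023, Thms. 5.1 and 5.3). *For either kernel in (3) and every true labeling $\mathbf Y$:*

*(a) RELAXATION has $\operatorname{Reg}\le D\sqrt{2n^{1+\gamma}}$.*

*(b) For every $\epsilon>0$, FASTONL has $\operatorname{Reg}\le D\sqrt{(1+k^2)n^{1+\gamma}}$.*

The original statements also assume $\mathbf Y\in\mathcal F_\lambda$ in (a) and a bound on the push residuals in (b). We need neither assumption.

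Both kernels satisfy $\mathbf M\preceq2\lambda\mathbf I$. The earlier proof uses this fact at the end, to bound a trace. Our idea is to apply it at the start, to the comparator. It forces the comparator to have small norm, and hence small correlation with $\mathbf Y$.

**Lemma 4.2** (Regret of an arbitrary learner). *For either kernel in (3), all labelings $\mathbf Y,\widehat{\mathbf Y}$ and all $\mathbf F\in\bar{\mathcal F}_\lambda$,*

$$
\ell(\widehat{\mathbf Y})-\ell(\mathbf F)\le\sqrt{2n\lambda}.
$$

*In particular, every learner has $\operatorname{Reg}\le\sqrt{2n^{1+\gamma}}$.*

The first gradient alone forces $D^2\ge1/2$, so this lemma gives all of (b). It also gives (a) when $D\ge1$, which includes the universal gradient bound $2$ quoted by Zhou et al. The main theorem needs the next lemma only for (a) with $D<1$.

**Lemma 4.3** (Trace bound, after Rakhlin & Sridharan, 2017). *Let $\mathbf K^{-1}\succeq0$ and $\lambda>0$ be arbitrary. If $\mathbf C\succeq\mathbf M$ and $\|\nabla_t\|_2\le\sigma$ for all $t$, then the rule (1)–(2) has $\operatorname{Reg}\le\sigma\sqrt{\operatorname{tr}\mathbf C}$.*

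**Remark 4.4.** The proof exposes a limitation of Theorem 4.1. Every $\mathbf F\in\bar{\mathcal F}_\lambda$ has $\|\mathbf F\|_F^2\le2\lambda$, while a labeling has squared norm $n$. Thus $\mathcal F_\lambda$ is empty when $\lambda<n/2$, that is, when $n>2^{1/(1-\gamma)}$. In the other case, $\sqrt{2n\lambda}\ge n$. So the theorem does not give a sublinear number of mistakes. Our proof does not rely on this emptiness, since Lemma 4.2 holds on the whole ellipsoid.

**Remark 4.5.** Any proof of (b) must cover a learner that ignores the data. The original hypothesis is $\|\mathbf D^{-1/2}\mathbf R_\epsilon\mathbf D^{1/2}\|_2\le1/\alpha$, where $\mathbf R_\epsilon$ is the residual matrix and the push parameter $\alpha$ is at most $1$ for both kernels. If $\epsilon>1$ and no node is isolated, no push occurs. Then $\mathbf R_\epsilon=\mathbf I$ satisfies the hypothesis, although $\mathbf M_\epsilon=\mathbf 0$.

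### 4.2 Regret of FASTONL with the Laplacian kernel

For $\mathbf K^{-1}=\mathcal L$, the class $\mathcal F_\lambda$ consists of the labelings with cut weight at most $\lambda/2$, so it is never empty. Lemma 4.3 accepts any $\mathbf C\succeq\mathbf M$, and therefore applies to FASTONL directly.

Let $0=\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\mathcal L$. Let $\mathbf d$ be the vector of unweighted degrees, and let $\Delta=\max_uD_{uu}$.

**Corollary 4.6.** *(a) Let $\mathbf K^{-1}\succeq0$ and $\lambda>0$ be arbitrary. If $|\mathbf z^\top(\mathbf M-\mathbf M_\epsilon)\mathbf z|\le\frac34\mathbf z^\top\mathbf M\mathbf z$ for all $\mathbf z$, then FASTONL has $\operatorname{Reg}\le\sqrt{7k\operatorname{tr}\mathbf M}$.*

*(b) Let $\mathbf K^{-1}=\mathcal L$ and $0<\lambda\le n$, and suppose $\epsilon\|\mathbf d\|_2\sqrt{\lambda(1+2\Delta)}\le\frac34$. Then, for every $h<n$ with $\mu_{h+1}>0$, FASTONL has*

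$$
\operatorname{Reg}\le\sqrt{14\,kn\,(h+\lambda/\mu_{h+1})}.
$$

**Remark 4.7.** For $\lambda=n^\gamma$, $h=\mathcal O(n^\gamma)$ and $\mu_{h+1}=\Omega(1)$, this is $\mathcal O(\sqrt{kn^{1+\gamma}})$. Some assumption on the graph is necessary. On a perfect matching, give both ends of each edge the same uniformly random label, independently across edges. The cut is zero, yet every learner makes at least $(1-1/k)n/2$ mistakes in expectation.

## 5. Conclusion

For the two parameterized kernels, the rate $\sqrt{n^{1+\gamma}}$ comes from the norm of the comparator and holds for every learner. The algorithm matters only for the constant $D<1$ in the RELAXATION bound. A guarantee that reflects learning comes from the trace of the kernel, and FASTONL inherits such a guarantee once its matrix dominates $\mathbf M$. It would be useful to extend Corollary 4.6 to the practical version of FASTONL, which reads only columns of $\mathbf M_\epsilon$.

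## Appendix A. Proof of the Main Theorem

### A.1 An arbitrary learner: The proof of Lemma 4.2

Since $\mathcal L\succeq0$, we have $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}\preceq\mathbf I$ and $\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}\succeq0$. Both kernels in (3) therefore satisfy $\mathbf K^{-1}\succeq(1-\lambda/n)\mathbf I$, so

$$
\mathbf M^{-1}\succeq\Big(\frac{1-\lambda/n}{2\lambda}+\frac1{2n}\Big)\mathbf I=\frac{\mathbf I}{2\lambda}. \tag{4}
$$

Hence $\|\mathbf F\|_F^2\le2\lambda$ for $\mathbf F\in\bar{\mathcal F}_\lambda$. Since $\ell(\widehat{\mathbf Y})\le n$, Cauchy–Schwarz gives

$$
\ell(\widehat{\mathbf Y})-\ell(\mathbf F)\le\langle\mathbf F,\mathbf Y\rangle\le\|\mathbf F\|_F\|\mathbf Y\|_F\le\sqrt{2n\lambda}.
$$

The bound on $\operatorname{Reg}$ follows because $\ell\ge0$ on $\mathcal F_\lambda$ and $(2k-1)/k\ge1$. ∎

### A.2 The trace bound: The proof of Lemma 4.3

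If $\mathcal F_\lambda$ is empty, there is nothing to prove. Otherwise fix $\mathbf F\in\mathcal F_\lambda$ and put $c=(2k-1)/k$. We show that in every round

$$
1-\mathbf q_t^\top\mathbf y_t-c\,(1-\mathbf f_t^\top\mathbf y_t)\le\nabla_t^\top(\psi_t-\mathbf f_t), \tag{5}
$$

$$
\nabla_t^\top\psi_t\le\Phi_t-\Phi_{t+1}. \tag{6}
$$

For (5), drop the index $t$, let subscripts denote coordinates, and write $\mathbf y=\mathbf e_i$.

- Suppose $i\in J$. Then $\nabla$ is supported on $J$ and sums to zero, while $\psi-\mathbf q$ is constant on $J$. So $\nabla^\top\psi=\nabla^\top\mathbf q=1/s-q_i$. Also $\nabla^\top\mathbf f\le1/s-f_i$. Thus $\nabla^\top(\psi-\mathbf f)\ge(1-q_i)-(1-f_i)$, which suffices because $c\ge1$.

- Suppose $i\notin J$. Then $q_i=0$ and $\psi_j-\psi_i\ge\psi_j-\tau=q_j\ge1/s$. Using $f_j\le1-f_i$, we get
$$
\nabla^\top(\psi-\mathbf f)\ge\frac s{s+1}\Big(\frac1s+2f_i-1\Big)=1-\frac{2s}{s+1}(1-f_i).
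$$
This suffices because $s\le k-1$ gives $2s/(s+1)\le c$.

For (6), note that $\Phi_t>0$ for $t\le n$ and $\Phi_{n+1}\ge0$, since $\mathbf C\succ0$. Substituting $\mathbf G_{t+1}=\mathbf G_t+\nabla_t\mathbf e_t^\top$ in (1) gives

$$
\Phi_{t+1}^2=\Phi_t^2-2\Phi_t\nabla_t^\top\psi_t-C_{tt}\big(\sigma^2-\|\nabla_t\|_2^2\big).
$$

Therefore $2\Phi_t\nabla_t^\top\psi_t\le\Phi_t^2-\Phi_{t+1}^2\le2\Phi_t(\Phi_t-\Phi_{t+1})$, which is (6).

Now sum (5) and (6) over $t$. With $\mathbf G=\mathbf G_{n+1}$,

$$
\mathbb E\,\ell(\widehat{\mathbf Y})-c\,\ell(\mathbf F)\le\Phi_1-\Phi_{n+1}-\langle\mathbf G,\mathbf F\rangle .
$$

Since $\mathbf F\in\bar{\mathcal F}_\lambda$ and $\mathbf M\preceq\mathbf C$, Cauchy–Schwarz gives

$$
|\langle\mathbf G,\mathbf F\rangle|\le\|\mathbf G\mathbf M^{1/2}\|_F\,\|\mathbf F\mathbf M^{-1/2}\|_F\le\Phi_{n+1}.
$$

Hence $\operatorname{Reg}\le\Phi_1=\sigma\sqrt{\operatorname{tr}\mathbf C}$. ∎

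### A.3 The two regret bounds: The proof of Theorem 4.1

(a) If $D\ge1$, apply Lemma 4.2. Otherwise apply Lemma 4.3 with $\mathbf C=\mathbf M$ and $\sigma=D$, noting that $\operatorname{tr}\mathbf M\le2n\lambda$ by (4).

(b) In the first round $\psi_1=\mathbf 0$, so $\mathbf q_1$ is uniform and $\nabla_1=\mathbf 1/k-\mathbf y_1$. Thus $D^2\ge1-1/k\ge1/2$, and $D^2(1+k^2)\ge5/2>2$. Lemma 4.2 gives the claim. ∎

## Appendix B. Approximate Kernels: The Proof of Corollary 4.6

(a) For $\mathbf C=2(\mathbf M_\epsilon+\mathbf M_\epsilon^\top)$, we have $\mathbf z^\top\mathbf C\mathbf z=4\mathbf z^\top\mathbf M_\epsilon\mathbf z$. The hypothesis therefore gives $\mathbf M\preceq\mathbf C\preceq7\mathbf M$. By (2), $\|\nabla_t\|_2^2\le2\le k$. Apply Lemma 4.3 with $\sigma=\sqrt k$.

(b) Put $\alpha=\lambda/n\le1$, so that $\mathbf M=2\lambda(\alpha\mathbf I+\mathcal L)^{-1}$. We recall how local push computes column $v$ of $\mathbf M_\epsilon$. It starts from $\mathbf x=\mathbf 0$ and $\mathbf r=\mathbf e_v/\alpha$. A push at a node $u$ performs

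$$
\mathbf x\leftarrow\mathbf x+\frac{\alpha r_u}{\alpha+D_{uu}}\mathbf e_u,\qquad
\mathbf r\leftarrow\mathbf r-r_u\mathbf e_u+\frac{r_u}{\alpha+D_{uu}}\mathbf W\mathbf e_u .
$$

The procedure stops with $\mathbf 0\le\mathbf r\le\epsilon\mathbf d$, and the column is $2\lambda\mathbf x$.

Each push preserves the identity $(\alpha\mathbf I+\mathcal L)\mathbf x+\alpha\mathbf r=\mathbf e_v$. Collecting the final residuals as the columns of $\mathbf R$, we obtain

$$
\mathbf M-\mathbf M_\epsilon=\alpha\mathbf M\mathbf R,\qquad \|\mathbf R\|_2\le\|\mathbf R\|_F\le\epsilon\sqrt n\,\|\mathbf d\|_2 .
$$

Since $0\preceq\mathcal L\preceq2\Delta\mathbf I$, the condition number $\kappa$ of $\mathbf M$ is at most $(1+2\Delta)/\alpha$. Moreover, $\|\mathbf M\mathbf z\|_2^2\le\|\mathbf M\|_2\,\mathbf z^\top\mathbf M\mathbf z$ and $\|\mathbf z\|_2^2\le\|\mathbf M^{-1}\|_2\,\mathbf z^\top\mathbf M\mathbf z$. Therefore

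$$
\begin{aligned}
|\mathbf z^\top(\mathbf M-\mathbf M_\epsilon)\mathbf z|
&\le\alpha\|\mathbf M\mathbf z\|_2\|\mathbf R\|_2\|\mathbf z\|_2
\le\alpha\sqrt\kappa\,\|\mathbf R\|_2\;\mathbf z^\top\mathbf M\mathbf z\\
&\le\epsilon\|\mathbf d\|_2\sqrt{\lambda(1+2\Delta)}\;\mathbf z^\top\mathbf M\mathbf z
\le\tfrac34\,\mathbf z^\top\mathbf M\mathbf z ,
\end{aligned}
$$

so part (a) applies.

The eigenvalues of $\mathbf M$ are $2\lambda/(\alpha+\mu_i)$. The first $h$ are at most $2n$, and the others are at most $2\lambda/\mu_{h+1}$. Thus $\operatorname{tr}\mathbf M\le2n(h+\lambda/\mu_{h+1})$, and the bound follows. ∎
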